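# Limit Sets of Central Trajectories and a Lower Bound for Path-Following in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex quadratic problems in a Hilbert space with $m$ constraints, of which $k\ge1$ are quadratic and the rest linear. We assume strict feasibility and strict positivity of the sum of all the quadratic forms, but not of the cost alone. The central trajectory of the logarithmic barrier then need not converge, even weakly. Up to homeomorphism, its possible sets of weak limit points are exactly the continua in $\mathbb R^k$. The possible limit sets of its multipliers are exactly the continua in $\mathbb R^{k-1}$.

For each large $m$ we also construct one linear-quadratic control problem, with $k=1$ and a control weight vanishing at one instant, on which the short-step estimate is attained for all small $\varepsilon$. Every piecewise polynomial curve that stays in a narrow neighborhood of the trajectory, while the barrier parameter grows from order $m$ to $m/\varepsilon$, has total degree at least $c\sqrt m\ln(1/\varepsilon)$.

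## 1 Introduction

Faybusovich and Moore ([5]) extended the logarithmic barrier method to quadratic programming in a Hilbert space. For a strictly positive cost and $m$ linear constraints, the central trajectory and its multipliers converge ([5], Corollary 2.4 and Remark 2). Their estimate of the number of Newton steps also covers convex quadratic constraints ([5], Theorem 3.4, and [6]). For short updates of the barrier parameter it is $O(\sqrt m\ln(m/(\varepsilon\beta_0)))$, where $\beta_0$ is the initial parameter and $\varepsilon$ the accuracy.

With quadratic constraints the Newton step no longer needs a strictly positive cost. For example, a bound on the control energy makes the barrier Hessian invertible even if the control costs nothing. In this paper we ask how much of the finite-dimensional picture then survives. We classify the limit sets of the trajectory and of its multipliers (Theorem 2.1). One quadratic constraint can destroy weak convergence of the trajectory, and two, but not one, can destroy convergence of the multipliers. The same mechanism shows that the order of the short-step estimate cannot be improved by polynomial steps of bounded degree that stay near the trajectory (Theorem 3.1).

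In finite dimension the primal trajectory converges for analytic convex data ([11]; see [8] for the semidefinite case). The ill-behaved trajectories of Gilbert, Gonzaga and Karas ([7]) use data that are not analytic, whereas ours are quadratic. Expansions of the trajectory in fractional powers of the parameter underlie the fast local convergence of high-order methods (see e.g. [13], [10]). Our examples have no such expansion.

Lower bounds for path-following are known for linear programs. Redundant Klee–Minty cubes come within logarithmic factors of the classical estimate ([4]). They also force $m^{1/2-\gamma}$ predictor-corrector steps per constant-factor change of the parameter, for any $\gamma>0$ ([12]). Exponentially many steps can be needed ([1]). In all these examples the difficulty ends at some finite accuracy, as it must in finite dimension (Corollary 3.1). Our bound has the exact order, allows arcs of any degree, and holds on a single problem for all small $\varepsilon$.

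## 2 Duality, central trajectories and limit sets

Let $Q,Q_1,\dots,Q_m$ be bounded symmetric nonnegative operators on a real Hilbert space $H$, with $Q_i\ne0$ exactly for $i\le k$. Consider the problem
$$f(x)=\langle a_0,x\rangle+\tfrac12\langle Qx,x\rangle\to\min,\tag{1}$$
$$s_i(x)=b_i-\langle a_i,x\rangle-\tfrac12\langle Q_ix,x\rangle\ge0,\qquad i=1,\dots,m.\tag{2}$$
Write $P$ for the feasible set and $\operatorname{int}(P)$ for the set where all $s_i>0$. An operator is *strictly positive* if it dominates a positive multiple of the identity. Our standing assumption is
$$\operatorname{int}(P)\neq\emptyset,\qquad Q+Q_1+\dots+Q_k\ \text{ is strictly positive}.\tag{3}$$
For $k=0$ this is the setting of [5], Section 2.

By (3), $f-\sum s_i$ is coercive. Hence $f$ is coercive on $P$ and attains its minimum $f^*$ on a nonempty convex set $F$. For $\beta>0$ the function
$$f_\beta(x)=\beta f(x)-\sum_{i=1}^m\ln s_i(x)$$
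is bounded below by $\beta(f-\sum s_i)$ plus a constant, and its Hessian is strictly positive. It therefore has a unique minimizer $x(\beta)$, which is continuous in $\beta$ by the implicit function theorem. Put
$$\lambda_i(\beta)=\frac1{\beta s_i(x(\beta))},\qquad W_\beta=\beta\Big(Q+\sum_i\lambda_i(\beta)Q_i\Big),\qquad \Delta_\beta(x)=f_\beta(x)-f_\beta(x(\beta)).$$

Let $\Omega$ be the set of weak limit points of $x(\beta)$ as $\beta\to\infty$, and $\Lambda$ the set of limit points of $\lambda(\beta)$. A *continuum* is a nonempty compact connected set. We begin with some standard identities.

**Lemma 2.1** *For $x\in H$ put $h=x-x(\beta)$ and $\eta_i=s_i(x)/s_i(x(\beta))$. Then*
$$\beta\big(f(x)-f(x(\beta))\big)=\tfrac12\langle W_\beta h,h\rangle+\sum_i(\eta_i-1).\tag{4}$$
*If $x\in\operatorname{int}(P)$, then, with $\psi(\eta)=\eta-1-\ln\eta\ge0$,*
$$\Delta_\beta(x)=\tfrac12\langle W_\beta h,h\rangle+\sum_i\psi(\eta_i).\tag{5}$$

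**Proof:** The quadratic function $\beta(f-\sum\lambda_i(\beta)s_i)$ has Hessian $W_\beta$ and is stationary at $x(\beta)$. This gives (4), and (5) follows. ∎

**Corollary 2.1** *The curves $x(\beta)$ and $\lambda(\beta)$ are bounded for $\beta\ge1$, and $\Omega\subset F$. Moreover,*
$$f(x(\beta))-f^*\le\frac m\beta,\qquad \sum_i\frac{s_i(x)}{s_i(x(\beta))}\le m\quad(x\in F),\tag{6}$$
$$f(x)-f^*\ge\sum_i\lambda_is_i(x)\qquad(x\in H,\ \lambda\in\Lambda).\tag{7}$$

**Proof:** Taking $x\in F$ in (4) gives (6). Thus $x(\beta)$ is bounded, and its weak limit points are optimal. Next, (4) implies
$$\sum_i\lambda_i(\beta)s_i(x)\le f(x)-f^*+m/\beta\qquad(x\in H).$$
A point of $\operatorname{int}(P)$ bounds $\lambda(\beta)$, and passing to the limit gives (7). ∎

The next proposition describes the regular case. Its proof uses curve selection in the manner of [8]. We need the following form ([9]). Suppose $Z\subset\mathbb R^n$ is defined near a point $p\in\overline Z$ by finitely many real analytic equations and inequalities. Then there is a curve $\gamma$, analytic near $0$, with $\gamma(0)=p$ and $\gamma(t)\in Z$ for small $t>0$.

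**Proposition 2.1** *Suppose that $\dim H<\infty$, or that $Q+\sum\lambda_i^*Q_i$ is strictly positive for some $\lambda^*\in\Lambda$. Then, for some integer $N\ge1$, the curves $x(t^{-N})$ and $\lambda(t^{-N})$ extend analytically to $t=0$. In particular, both converge in norm when $Q$ is strictly positive.*

**Proof:** In the second case the map
$$\hat x(\lambda)=-\Big(Q+\sum\lambda_iQ_i\Big)^{-1}\Big(a_0+\sum\lambda_ia_i\Big)$$
is analytic near $\lambda^*$. For such $\lambda$, the conditions
$$\mu>0,\qquad\lambda_i>0,\qquad\lambda_is_i(\hat x(\lambda))=\mu\quad(i=1,\dots,m)$$
hold exactly when $\lambda=\lambda(1/\mu)$, and then $\hat x(\lambda)=x(1/\mu)$. Select an analytic curve in this set starting at $(\lambda^*,0)$. An analytic change of parameter makes $\mu(t)=t^N$.

If $\dim H<\infty$, apply the same argument at a limit point of $(x(\beta),\lambda(\beta),1/\beta)$. This curve is defined by polynomial equations and inequalities. ∎

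We now find the restrictions on $\Omega$ and $\Lambda$ in general.

**Proposition 2.2** *The set $\Omega$ is a continuum in the norm topology, and $(s_1,\dots,s_k)$ maps it homeomorphically into $\mathbb R^k$.*

**Proof:** The trajectory lies in a separable closed subspace, whose bounded sets are weakly metrizable. So $\Omega$ is the decreasing intersection of the weak closures of the tails of the trajectory. It is therefore nonempty, weakly compact and weakly connected.

Let $J$ be the set of $i$ for which $s_i$ does not vanish identically on $F$. By Corollary 2.1, the numbers $s_i(x(\beta))$, $i\in J$, $\beta\ge1$, lie between two positive constants.

Take $x,x'\in\Omega$ and put $d=x'-x$. The functions $f$ and $s_i$, $i\notin J$, are constant on $[x,x']$. Since the operators are nonnegative, it follows that $Qd=Q_id=0$ and $\langle a_0,d\rangle=\langle a_i,d\rangle=0$ for $i\notin J$. Stationarity of $f_\beta$ in the direction $d$ thus reads
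$$\sum_{i\in J}\frac{\langle\nabla s_i(x(\beta)),d\rangle}{s_i(x(\beta))}=0.$$

Choose $\beta_n\to\infty$ such that $x(\beta_n)\to x$ weakly and $1/s_i(x(\beta_n))\to\nu_i$ for $i\in J$. Define $\nu_i'$ similarly for $x'$. Then
$$\sum_{i\in J}\nu_i\langle\nabla s_i(x),d\rangle=0=\sum_{i\in J}\nu_i'\langle\nabla s_i(x'),d\rangle .$$
We also have
$$s_i(x')-s_i(x)=\langle\nabla s_i(x),d\rangle-\tfrac12\langle Q_id,d\rangle=\langle\nabla s_i(x'),d\rangle+\tfrac12\langle Q_id,d\rangle .$$
Together these give
$$\tfrac12\sum_{i\in J}(\nu_i+\nu_i')\langle Q_id,d\rangle=\sum_{i\in J}(\nu_i'-\nu_i)\big(s_i(x')-s_i(x)\big).$$

For $i\in J$ with $i>k$, the function $s_i$ is weakly continuous. Hence $\nu_i=1/s_i(x)$ and $\nu'_i=1/s_i(x')$, and the corresponding term on the right is nonpositive. Using (3) on the left, we obtain
$$\|x'-x\|^2\le C\sum_{i\le k}|s_i(x')-s_i(x)|,$$
where $C$ depends only on the problem.

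So $(s_1,\dots,s_k)$ is injective on $\Omega$, and its inverse is uniformly continuous on a bounded subset of $\mathbb R^k$. Hence $\Omega$ is totally bounded. Being closed, it is compact, and its weak and norm topologies coincide. ∎

**Proposition 2.3** *If $k\ge1$, then $\Lambda$ is homeomorphic to a continuum in $\mathbb R^{k-1}$. In particular, $\lambda(\beta)$ converges if $k=1$.*

**Proof:** As the limit set of a bounded curve in $\mathbb R^m$, $\Lambda$ is a continuum. For $\lambda\in\Lambda$, (6) and (7) at $x=x(\beta)$ give $\sum\lambda_i/\lambda_i(\beta)\le m$. Hence $\lambda_i\le m\lambda_i'$ for all $\lambda,\lambda'\in\Lambda$, and all points of $\Lambda$ have the same support $S$.

Suppose that $\lambda,\lambda'\in\Lambda$ agree in their first $k$ coordinates, and let $x^*\in F$. By (7), both $f-\sum\lambda_is_i$ and $f-\sum\lambda'_is_i$ attain the minimum value $f^*$ at $x^*$. Their difference is affine, and it vanishes with its gradient at $x^*$. So it is identically zero. Evaluating it at $x(\beta)$ gives
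$$\sum_{i\in S}\frac{\lambda_i'-\lambda_i}{\lambda_i(\beta)}=0.$$
Pass to the limits $\lambda$ and $\lambda'$ and subtract. The result is $\sum_{i\in S}(\lambda_i'-\lambda_i)^2/(\lambda_i\lambda_i')=0$, so $\lambda=\lambda'$.

Thus the first $k$ coordinates embed $\Lambda$ in $\mathbb R^k$. If one of them vanishes on $\Lambda$, we are done. Otherwise they are all positive, and $\Lambda$ is a point by (3) and Proposition 2.1. ∎

To show that there are no further restrictions we need two lemmas.

**Lemma 2.2** *Let $M$ be a bounded nonnegative operator and $w\ne0$. For $r>0$ put*
$$G(r)=\langle(M+r)^{-1}w,w\rangle,\qquad\rho(r)=-rG'(r)/G(r)\in(0,1].$$
*Suppose that $(\gamma M+\kappa)u=w/\langle w,u\rangle$ with $\gamma,\kappa>0$. Then, for $r=\kappa/\gamma$,*
$$\gamma\langle w,u\rangle^2=G(r),\qquad\kappa\|u\|^2=\rho(r),\qquad\gamma\langle Mu,u\rangle=1-\rho(r).$$

**Proof:** We have $u=(M+r)^{-1}w/(\gamma\langle w,u\rangle)$ and $\|(M+r)^{-1}w\|^2=-G'(r)$. These give the first two identities. The third follows by taking the inner product of the equation with $u$. ∎

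From now until Section 4, $M$ denotes multiplication by $e^{-\tau}$. Call a continuous function $\alpha:[0,\infty)\to[\frac14,\frac34]$ *slow* if $\alpha(\sigma+s)-\alpha(\sigma)\to0$ as $\sigma\to\infty$, uniformly for bounded $s$. The next lemma is a variant of Karamata's Abelian theorem for Stieltjes transforms (see e.g. [2]) in which the index is allowed to drift.

**Lemma 2.3** *For every slow $\alpha$ there is $w\in L_2(0,\infty)$ such that $\rho(e^{-\sigma})-\alpha(\sigma)\to0$ as $\sigma\to\infty$.*

**Proof:** Put $\Theta(\tau)=\int_0^\tau\alpha$ and $w(\tau)=e^{(\Theta(\tau)-\tau)/2}\le e^{-\tau/8}$. The substitution $\tau=\sigma+s$ gives
$$\rho(e^{-\sigma})=\frac{\int_{-\sigma}^\infty e^{\Theta(\sigma+s)-\Theta(\sigma)}\,e^s(1+e^s)^{-2}\,ds}{\int_{-\sigma}^\infty e^{\Theta(\sigma+s)-\Theta(\sigma)}\,(1+e^s)^{-1}\,ds}.$$
Both integrands are at most $e^{-|s|/4}$. Along any sequence $\sigma\to\infty$ with $\alpha(\sigma)\to a$, the quotient therefore tends to
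$$\int_{\mathbb R}e^{as}e^s(1+e^s)^{-2}ds\Big/\int_{\mathbb R}e^{as}(1+e^s)^{-1}ds.$$
This equals $a$, by integration by parts. ∎

**Theorem 2.1** *Let $k\ge1$, and consider all problems (1)–(3) with $k$ quadratic constraints.*

*(a) Up to homeomorphism, the sets $\Omega$ are exactly the continua in $\mathbb R^k$. Each occurs with $m=3k$.*

*(b) Up to homeomorphism, the sets $\Lambda$ are exactly the continua in $\mathbb R^{k-1}$. Each occurs with $m=3k-2$.*

**Proof:** Necessity was shown in Propositions 2.2 and 2.3.

Let $\mathcal C\subset\mathbb R^d$ be a continuum, scaled and translated into $[\frac14,\frac34]^d$. For each $n$ there is a finite $1/n$-dense sequence in $\mathcal C$ that starts and ends at a fixed point and has steps of length at most $1/n$. Concatenate these sequences and interpolate linearly, spending unit time on each step. We obtain a curve $(\alpha_1,\dots,\alpha_d)$ with slow coordinates and limit set $\mathcal C$.

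Let $w_j,\rho_j$ correspond to $\alpha_j$ by Lemma 2.3. Take $H=(L_2(0,\infty)\times\mathbb R)^d$, with elements $x=(u_j,z_j)_{j\le d}$. Both problems below satisfy (3).

(a) With $d=k$, minimize $\frac12\sum\langle Mu_j,u_j\rangle$ subject to
$$\tfrac12(1-\|u_j\|^2-z_j^2)\ge0,\qquad\langle w_j,u_j\rangle\ge0,\qquad z_j\ge0\qquad(j\le d).\tag{8}$$
Let $\kappa_j$ be the reciprocal of the first slack at $x(\beta)$. Stationarity gives
$$(\beta M+\kappa_j)u_j=w_j/\langle w_j,u_j\rangle,\qquad\kappa_jz_j^2=1.$$
By the definition of $\kappa_j$ and Lemma 2.2,
$$\kappa_j=2+\kappa_j\|u_j\|^2+\kappa_jz_j^2=3+\rho_j(\kappa_j/\beta)\in[3,4].$$
Since $\alpha_j$ is slow, we conclude that
$$z_j(\beta)-\big(3+\alpha_j(\ln\beta)\big)^{-1/2}\to0.$$
All $u_j$ vanish on $F$, and hence on $\Omega$. Thus $\Omega$ is the image of $\mathcal C$ under an injective continuous map.

(b) The case $k=1$ is trivial. With $d=k-1\ge1$, minimize $\sum z_j$ subject to $\frac12(1-\|x\|^2)\ge0$ and
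$$z_j-\tfrac12\langle Mu_j,u_j\rangle\ge0,\qquad z_j\ge0,\qquad\langle w_j,u_j\rangle\ge0\qquad(j\le d).\tag{9}$$
Here $F=\{0\}$. By (6), the reciprocal slack $\kappa$ of the ball lies in $[2,2m]$, so its multiplier $\kappa/\beta$ tends to zero.

Denote the multipliers of (9) by $\lambda_j,\lambda_j',\lambda_j''$. Stationarity gives
$$\lambda_j+\lambda_j'=1+\kappa z_j/\beta\to1,\qquad(\beta\lambda_jM+\kappa)u_j=w_j/\langle w_j,u_j\rangle .$$
Apply Lemma 2.2 with $r_j=\kappa/(\beta\lambda_j)$. It yields
$$\frac{\lambda_j}{\lambda_j'}=\beta\lambda_jz_j=1+\tfrac12\beta\lambda_j\langle Mu_j,u_j\rangle=\frac{3-\rho_j(r_j)}2 .$$
In particular $\lambda_j$ stays between positive constants, and $\ln(1/r_j)=\ln\beta+O(1)$. Therefore
$$\lambda_j-\frac{3-\alpha_j(\ln\beta)}{5-\alpha_j(\ln\beta)}\to0,\qquad \lambda_j''=\Big(\frac{\lambda_j}{\beta G_j(r_j)}\Big)^{1/2}\to0,$$
where the second limit uses that $G_j$ is decreasing. So $\Lambda$ too is an injective continuous image of $\mathcal C$. ∎

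## 3 A Lower Bound for Path-Following Algorithms

We measure the distance to the trajectory by the gap $\Delta_\beta$, which the inner iterations of [5] reduce. A *$D$-path from $\beta_0$ to $\beta_1$* is a continuous curve $(x_t,\beta_t)\in\operatorname{int}(P)\times(0,\infty)$, $0\le t\le1$, such that:

- $\Delta_{\beta_t}(x_t)\le D$ for all $t$;
- $[0,1]$ splits into finitely many intervals, on each of which $x_t$ is a polynomial in $t$ with coefficients in $H$.

Its *degree* is the sum of the degrees of these polynomials. For a broken line this is the number of segments. We do not restrict how the arcs are computed, and $\beta_t$ need only be continuous.

**Lemma 3.1** *For $0\le\theta\le\frac12$ and $x\in\operatorname{int}(P)$ we have $\Delta_{(1+\theta)\beta}(x)\le2\Delta_\beta(x)+2\theta^2m$.*

**Proof:** Put $\beta'=(1+\theta)\beta$. By (4),
$$f_{\beta'}(x)-f_{\beta'}(x(\beta))=\tfrac{1+\theta}2\langle W_\beta h,h\rangle+\sum_i\psi((1+\theta)\eta_i)-m\psi(1+\theta).$$
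At $x=x(\beta')$ the right side is at least $-m\psi(1+\theta)$. Hence, for every $x$,
$$\Delta_{\beta'}(x)\le\langle W_\beta h,h\rangle+\sum_i\psi((1+\theta)\eta_i).$$
The maximum of $\psi((1+\theta)\eta)-2\psi(\eta)$ is $-\ln(1-\theta^2)\le2\theta^2$, attained at $\eta=1/(1-\theta)$. Now use (5). ∎

**Corollary 3.1** *Let $0<D\le m/2$ and $\beta_0<\beta_1$. Every problem (1)–(3) has a $D$-path from $\beta_0$ to $\beta_1$ of degree $O(1+\sqrt{m/D}\,\ln(\beta_1/\beta_0))$. Under either hypothesis of Proposition 2.1, the least degree stays bounded as $\beta_1\to\infty$.*

**Proof:** Take $\theta=\sqrt{D/(2m)}$. Hold $x=x(\beta)$ fixed while raising the parameter to $(1+\theta)\beta$, then move along a segment to $x((1+\theta)\beta)$. By Lemma 3.1 and convexity the gap stays at most $D$. Repeating this gives the first claim.

For the second, let $p(t)$ be the Taylor polynomial of degree $N$ of $x(t^{-N})$, and put $\beta=t^{-N}$. Then $\|p(t)-x(\beta)\|=O(t^{N+1})$, while $1/s_i(x(\beta))$ and $\|W_\beta\|$ are $O(t^{-N})$. So $\eta_i\to1$, and $\Delta_\beta(p(t))\to0$ by (5). One arc thus serves for all sufficiently large $\beta$. ∎

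**Remark 1** Suppose an algorithm multiplies $\beta$ by $1+\theta\le\frac32$ only when $\Delta_\beta\le1$, and otherwise takes straight steps that decrease $f_\beta$. By Lemma 3.1 it traces a $(2+2\theta^2m)$-path with one segment per step. The algorithm of [5] with $\theta\le\frac12$ is of this kind. For $\theta=1/\sqrt m$ we get $D=4$.

We now construct the problem. Identify $\mathbb R^2$ with $\mathbb C$. Fix $T\in(0,\infty]$ and integers $3\le K<m$, and put
$$R=4\cosh\pi,\qquad\zeta(\tau)=Re^{\mathrm i\tau},\qquad v(\tau)=(1,\zeta(\tau))\in\mathbb R^3,\qquad e_j=e^{2\pi\mathrm ij/K}.$$
For $u\in H=L_2(0,T)$ define
$$(y_0,y_1)=Bu=\int_0^Te^{-\tau/4}v(\tau)u(\tau)\,d\tau\in\mathbb R\times\mathbb C.$$
Consider
$$f(u)=\tfrac12\int_0^Te^{-\tau}u(\tau)^2d\tau\to\min,\tag{10}$$
$$\tfrac12(1-\|u\|^2)\ge0,\qquad y_0-\langle e_j,y_1\rangle\ge0\quad(j=1,\dots,K),\qquad y_0\ge0,\tag{11}$$
where the last constraint is taken $m-1-K$ times. Using repeated constraints to push a trajectory towards the boundary is an idea of [3], [4].

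The map $B$ is onto, so (3) holds. The only optimal solution is $u=0$. The cost is strictly positive exactly when $T<\infty$.

For $u\in\operatorname{int}(P)$ put $z(u)=y_1/y_0$. This point lies in the open regular polygon
$$\Pi=\{z:\ \ell_j(z)=1-\langle e_j,z\rangle>0,\ j=1,\dots,K\},$$
on which $|z|\le1/\cos(\pi/K)\le2$. We shall show that, along the trajectory, $z$ winds around $\Pi$ very close to its boundary.

**Lemma 3.2** *For $z\in\Pi$ we have $\sum_j1/\ell_j(z)\le2/\min_j\ell_j(z)+2K^2$.*

**Proof:** We may assume $z\neq0$. Let $\vartheta_j\in[0,\pi]$ be the angle between $z$ and $e_j$. At most two of these angles are less than $2\pi/K$.

For the others, $\cos(\pi/K)\ge\cos(\vartheta_j/2)$ and $\cos\vartheta_j\le\cos^2(\vartheta_j/2)$. Hence
$$\ell_j(z)\ge1-\cos(\vartheta_j/2)\ge\vartheta_j^2/(2\pi^2).$$
On each side of $z$, the $l$-th such angle is at least $2\pi l/K$. These terms therefore sum to at most $K^2\sum l^{-2}\le2K^2$. ∎

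In the rest of this section $c$ and $C$ denote positive absolute constants, which may change from line to line.

For real $\sigma$, let $\mathbf E$ denote the mean with respect to the probability density on $(0,T)$ proportional to $1/\cosh((\tau-\sigma)/2)$. Put $\mu=\mathbf E\zeta$, let $\Gamma$ be the $2\times2$ covariance matrix of $\zeta$, and put $\varphi(\tau)=1/(1+e^{\sigma-\tau})$.

**Lemma 3.3** *There is an absolute constant $\sigma_0$ such that, for $\sigma_0\le\sigma\le T-\sigma_0$,*
$$3\le|\mu|\le5,\qquad cI\preceq\Gamma\preceq CI,\qquad\mathbf E[\varphi vv^{\mathsf T}]\succeq cI,\qquad\mathbf E[(1-\varphi)vv^{\mathsf T}]\succeq cI,$$
*and the angle between $\Gamma^{-1}\mu$ and $e^{\mathrm i\sigma}$ is at most $\pi/4$.*

**Proof:** Put $s=\tau-\sigma$ and rotate the plane by $-\sigma$. As $\min(\sigma,T-\sigma)\to\infty$, the density of $s$ tends in $L_1$ to $1/(2\pi\cosh(s/2))$.

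For the limit density, $\mathbf Ee^{\mathrm is}=1/\cosh\pi$, so $\mu=4$. The matrix $\Gamma$ is diagonal by symmetry. All three matrices are positive definite because $1,\cos s,\sin s$ are linearly independent. Since the integrands are bounded, the claims follow by continuity. ∎

Let $u(\beta)$ be the central trajectory, and let $\kappa=\kappa(\beta)$ be the reciprocal slack of the ball. Write the $m-1$ linear slacks as $\langle c_i,Bu\rangle$. Stationarity means that
$$W_\beta u(\beta)=B^*p,\qquad W_\beta=\beta M+\kappa,\qquad p=\sum_i\frac{c_i}{\langle c_i,Bu(\beta)\rangle}.\tag{12}$$
Taking the inner product with $u(\beta)$ and recalling the definition of $\kappa$, we get
$$2\beta f(u(\beta))+\kappa\|u(\beta)\|^2=m-1,\qquad\kappa=2+\kappa\|u(\beta)\|^2\in[2,m+1].\tag{13}$$
Put $\sigma(\beta)=\ln(\beta/\kappa)$ and $C_*=2e^{\sigma_0}$. By (13), Lemma 3.3 applies to $\sigma=\sigma(\beta)$ whenever
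$$C_*m\le\beta\le e^T/C_*.\tag{14}$$

**Proposition 3.1** *Suppose (14) holds and $K^2/m$ is below a sufficiently small absolute constant. Then, with $z=z(u(\beta))$,*
$$\kappa\ge cm,\qquad f(u(\beta))\ge cm/\beta,\qquad\min_j\ell_j(z)\le C/m,\qquad\langle\Gamma^{-1}\mu,z\rangle\ge c.$$

**Proof:** The function $e^{-\tau/2}/(\beta e^{-\tau}+\kappa)$ is a multiple $g>0$ of the density defining $\mathbf E$. Hence
$$BW_\beta^{-1}B^*=g\,\mathbf E[vv^{\mathsf T}].\tag{15}$$
In the same way (12) gives
$$\kappa\|u(\beta)\|^2=g\,\mathbf E[\varphi\langle v,p\rangle^2],\qquad2\beta f(u(\beta))=g\,\mathbf E[(1-\varphi)\langle v,p\rangle^2].$$
By Lemma 3.3 both quantities lie between $cg|p|^2$ and $Cg|p|^2$. Their sum is $m-1$, so each is at least $cm$. This proves the first two claims.

Let $(y_0,y_1)=Bu(\beta)$, $A=y_0^2/g$ and $\xi=\sum_je_j/\ell_j(z)$. Since
$$\sum_j1/\ell_j(z)=K+\langle\xi,z\rangle,\tag{16}$$
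we have $y_0p=(m-1+\langle\xi,z\rangle,-\xi)$. Now (12) and (15) give
$$A\,(1,z)=\mathbf E\big[(1,\zeta)\,(m-1+\langle\xi,z-\zeta\rangle)\big].$$
The two components of this equation are $A=m-1+\langle\xi,z-\mu\rangle$ and $Az=A\mu-\Gamma\xi$. Therefore
$$\xi=A\,\Gamma^{-1}(\mu-z),\qquad m-1=A\big(1+\langle\Gamma^{-1}(\mu-z),\mu-z\rangle\big).\tag{17}$$
As $1\le|\mu-z|\le7$, it follows that
$$A\ge cm,\qquad\sum_j1/\ell_j(z)\ge|\xi|\ge cm.\tag{18}$$

If $K^2/m$ is small, Lemma 3.2 now gives $\min_j\ell_j(z)\le C/m$. In particular $|z|\ge\frac12$, since $m$ is large. Also $\langle\xi,z\rangle>0$ by (16) and (18). By (17) this means
$$\langle\Gamma^{-1}\mu,z\rangle>\langle\Gamma^{-1}z,z\rangle\ge c.\qquad∎$$

**Proposition 3.2** *There is an absolute constant $c_*\in(0,1)$ with the following property. Suppose (14) holds, $D\ge1$, $DK^2\le c_*m$ and $\Delta_\beta(\tilde u)\le D$. Then $\tilde z=z(\tilde u)$ is nonzero, its angle with $e^{\mathrm i\sigma(\beta)}$ is less than $\pi$, and $\min_j\ell_j(\tilde z)\le K^{-2}$.*

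**Proof:** Keep the notation of the last proof. Put $h=\tilde u-u(\beta)$ and $(\tilde y_0,\tilde y_1)=B\tilde u$. By (5), $\langle W_\beta h,h\rangle\le2D$. Then (15) and (18) give
$$|Bh|^2\le2D\,\|BW_\beta^{-1}B^*\|\le CDg\le C(D/m)\,y_0^2 .$$
For small $c_*$ this implies $\tilde y_0\ge y_0/2$ and $|\tilde z-z|\le C\sqrt{c_*}$. Hence $\langle\Gamma^{-1}\mu,\tilde z\rangle>0$ by Proposition 3.1. So $\tilde z\ne0$, and by Lemma 3.3 the angle in question is less than $3\pi/4$.

Since $\psi(\eta)\ge\eta/2-1$, formula (5) also bounds every slack ratio by $2D+2\le4D$. Thus $\tilde y_0\ell_j(\tilde z)\le4Dy_0\ell_j(z)$. It follows that
$$\min_j\ell_j(\tilde z)\le CD/m\le Cc_*K^{-2}\le K^{-2}$$
if $c_*$ is small enough. ∎

**Theorem 3.1** *There are absolute constants $c,C>0$ with the following property. Let $1\le D\le c_*m/9$, $K=\lfloor\sqrt{c_*m/D}\rfloor$ and $T\in(0,\infty]$. If*
$$\beta_0\ge Cm,\qquad C\beta_0\le\beta_1\le e^T/C,$$
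*then every $D$-path from $\beta_0$ to $\beta_1$ for the problem (10), (11) has degree at least*
$$c\sqrt{m/D}\;\ln(\beta_1/\beta_0).$$

**Proof:** Let $(u_t,\beta_t)$ be such a path. After passing to a subinterval we may assume $\beta_0\le\beta_t\le\beta_1$, so that (14) holds throughout.

By Proposition 3.2, $z(u_t)$ has a continuous argument $\phi(t)$ with $|\phi(t)-\sigma(\beta_t)|<\pi$. Since $cm\le\kappa\le m+1$, its total increase $\Phi$ is at least $\ln(\beta_1/\beta_0)-C'$, with $C'$ absolute. There are therefore times $t_1<\dots<t_L$, with $L\ge K\Phi/\pi-1$, at which $\phi$ equals consecutive multiples of $\pi/K$.

At an even multiple, $z(u_t)$ points along some $e_j$, so $|z(u_t)|<1$. At an odd multiple, Proposition 3.2 gives
$$|z(u_t)|\cos\frac\pi K=\max_j\langle e_j,z(u_t)\rangle\ge1-K^{-2}>\cos\frac\pi K,$$
so $|z(u_t)|>1$. Thus the quadratic form $q(u)=|y_1|^2-y_0^2$ has alternating signs at $u_{t_1},\dots,u_{t_L}$.

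For $l<L$, take the first zero of $q(u_t)$ after $t_l$. These $L-1$ zeros are distinct. Each belongs to a closed polynomial piece on which $q(u_t)$ is not identically zero. Such a piece of degree $r$ contains at most $2r$ zeros. The degree of the path is therefore at least
$$\frac{L-1}2\ge\frac K{2\pi}\Big(\ln\frac{\beta_1}{\beta_0}-C'\Big)-1 .$$
For $C$ large enough this gives the claim. ∎

By Corollary 3.1 the bound is sharp in $m$, $D$ and $\beta_1/\beta_0$, up to a constant factor.

In particular, take $m$ large, $D=4$, $\beta_0=Cm$ and $\beta_1$ of order $m/\varepsilon$. By Proposition 3.1 the trajectory does not reach accuracy $\varepsilon$ at a smaller order of $\beta$. For $T=\infty$ we obtain the lower bound $c\sqrt m\ln(1/\varepsilon)$ on one problem, for every $\varepsilon$ below an absolute constant. For a prescribed $\varepsilon$, the same bound holds with $T=\ln(m/\varepsilon)+O(1)$, and then the cost is strictly positive as in [5]. Corollary 3.1 shows that no single problem with a strictly positive cost can serve for all $\varepsilon$.

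**Remark 2** Repetition of constraints can be avoided. Replace pairs of copies of $y_0\ge0$ by $y_0\pm\omega_l\ge0$, with new scalar variables $\omega_l$, and add $\frac12\sum\omega_l^2$ to the cost. Then $f_\beta(u,\omega)\ge f_\beta(u,0)$. Setting $\omega=0$ turns any $D$-path for the new problem into a $D$-path for (10), (11), without increasing its degree.

## 4 Example

The constructions above are linear-quadratic control problems with an energy constraint. Consider the time-invariant system with three real states and one control,
$$\dot y_0=-\tfrac14y_0+u,\qquad\dot y_1=(\mathrm i-\tfrac14)y_1+Ru,\qquad y_0(0)=0,\quad y_1(0)=0.$$
Minimize $\frac12\int_0^Te^{t-T}u^2dt$ subject to $\int_0^Tu^2dt\le1$ and to the linear inequalities (11) on the terminal state. With $\tau=T-t$ this is the problem (10), (11).

The case $T=\infty$ also fits on a finite horizon. Put $\tau=1/t-1$ for $0<t\le1$. The map $u(\tau)\mapsto u(1/t-1)/t$ is an isometry of $L_2(0,\infty)$ onto $L_2(0,1)$. In the new variable the system and the cost are
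$$\dot y=t^{-1}e^{-\tau/4}v(\tau)\,u,\quad y(0)=0,\qquad\tfrac12\int_0^1e^{-\tau}u^2dt\to\min .$$
All coefficients extend to infinitely differentiable functions on $[0,1]$, and the control weight is positive except at $t=0$.

The same substitution applies to (8) with $d=1$, if $z$ is replaced by a second control that has zero cost and nonnegative integral. This control is constant in time along the trajectory. We obtain a control problem with continuous coefficients and three constraints whose central trajectory has no weak limit.

Strong convergence fails already for the scalar integrator. Consider
$$\tfrac12\int_0^1y^2dt\to\min,\qquad\dot y=u,\quad y(0)=0,\qquad\int_0^1u\,dt\ge0,\quad\int_0^1u^2dt\le1 .$$
The unique optimal control is $u=0$. Apply Lemma 2.2 with $\langle Mu,u\rangle=\int_0^1y^2dt$ and $w=1$. The state corresponding to $(M+r)^{-1}w$ solves $r\ddot y=y$, $y(0)=0$, $r\dot y(1)=1$. Hence
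$$G(r)=r^{-1/2}\tanh(r^{-1/2}),\qquad\rho(r)\to\tfrac12\quad(r\to0).$$
On the trajectory $\kappa=2+\rho(\kappa/\beta)$, so
$$\int_0^1u(\beta)^2dt=\frac{\rho}{2+\rho}\to\frac15 .$$
In the limit, the central controls still spend one fifth of the available energy, although the optimal control spends none.

## 5 Concluding Remarks

The convergence results of [5] extend to quadratic constraints when the cost is strictly positive. Under the weaker assumption (3) they fail, and the number of quadratic constraints determines exactly which limit sets can occur, up to homeomorphism. With one quadratic constraint, the order of the short-step estimate is attained on a single problem for all small $\varepsilon$, even if polynomial steps of any fixed degree are allowed.

The lower bound concerns the logarithmic barrier and curves along which the gap $\Delta_\beta$ stays below $D$. It does not cover methods that leave this neighborhood or change the barrier. It also does not decide whether the larger estimate of [5] for a fixed update $\theta$, which is linear in $m$, is attained.
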